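# A HALF-SPACE PROOF OF STRONG LAGRANGE DUALITY FOR qi-EFFICIENT SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of A. Grad's strong duality theorem for convex set-valued optimization problems whose ordering cone has nonempty quasi interior. The only result used is the separation of a point from a closed convex cone. One property of the separating half-space yields both the multiplier and its feasibility for the dual problem, and dual efficiency then follows from the definitions. The constraint qualification has to be imposed over the domain of the objective function. The original proof does so tacitly, and an example shows that the statement is false otherwise. With this reading we prove the whole theorem, and the quasi interior in the constraint qualification may be weakened to the quasi-relative interior.

*2020 Mathematics Subject Classification.* 90C46, 49N15, 90C48.

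*Key words and phrases.* Set-valued optimization, set criterion, Lagrange duality, quasi interior, quasi-relative interior.

## 1. Introduction

Let $F$ and $G$ be set-valued functions on a space $X$, with values in locally convex spaces $Y$ and $Z$ ordered by convex cones $K$ and $C$. We are concerned with the problem

$$(P)\qquad \text{minimize } F(x)\quad\text{subject to}\quad G(x)\cap(-C)\neq\emptyset,$$

in which the values of $F$ are compared as sets, following D. Kuroiwa [10].

For cones with interior points, Lagrange multiplier rules were given by H. W. Corley [4] under the vector criterion and by E. Hernández and L. Rodríguez-Marín [9] under the set criterion. C. Schrage [12] unified these rules. Many cones in infinite dimensions have no interior points, and one then turns to the quasi interior, or to the quasi-relative interior of J. M. Borwein and A. S. Lewis [2]. Scalar duality theorems of this kind are due to R. I. Boţ, E. R. Csetnek and A. Moldovan [3] and to F. Flores-Bazán and G. Mastroeni [6], among others. C. Zălinescu [14] reviewed and refined scalar, vector and set-valued results in this area, and C. Gutiérrez [8] obtained multiplier rules under the vector criterion.

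A. Grad [7] attached to $(P)$ a dual problem built on the quasi interior of $K$ and the set criterion. The main result there, [7, Theorem 5.7], asserts that this dual has an efficient solution under a convexity assumption and two interiority conditions. Its proof splits a separating functional into two components, establishes their sign and nondegeneracy properties one at a time, and concludes through a Fenchel–Young type theorem and weak duality. We replace the analysis of the components by a single claim about a half-space, and we need none of the auxiliary theorems.

One hypothesis of [7, Theorem 5.7] requires a correction. The constraint qualification is printed with the set $G(X)+C$, while the proof uses it for $G(\operatorname{dom}F)+C$. The two sets agree when $\operatorname{dom}G\subseteq\operatorname{dom}F$, as in the application treated in [7]. Without such a convention the printed statement is false, so we prove the version with $G(\operatorname{dom}F)+C$.

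Section 2 fixes the notation, and Section 3 describes the dual problem. Section 4 contains the theorem, its proof and a comparison with earlier arguments. Section 5 presents the counterexample and an application in $\ell^2$.

## 2. Preliminaries

All vector spaces are real, and all cones contain $0$. For a subset $A$ of a separated locally convex space $V$ we put $\operatorname{cone}A:=\{ta:t\ge 0,\ a\in A\}$. The **quasi interior** and the **quasi-relative interior** of $A$ are

$$\operatorname{qi}A:=\{a\in A:\operatorname{cl}\operatorname{cone}(A-a)=V\},$$

$$\operatorname{qri}A:=\{a\in A:\operatorname{cl}\operatorname{cone}(A-a)\text{ is a linear subspace of }V\}.$$

In particular $\operatorname{qi}A\subseteq\operatorname{qri}A$. We use the following textbook form of the Hahn–Banach theorem.

**Theorem 2.1.** *Let $Q\subseteq V$ be a closed convex cone, and let $p\in V\setminus Q$. Then there is a continuous linear functional $\varphi$ such that the half-space $\{v\in V:\varphi(v)\ge0\}$ contains $Q$ but not $p$.*

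Indeed, strict separation [11, Theorem 3.4(b)] gives $\varphi(p)<\inf\varphi(Q)$, and this infimum is $0$ because $Q$ is a cone.

## 3. The set relation and the dual problem

From now on we work under the following hypotheses:

$$\begin{cases}
X\text{ is a vector space;}\\
Y\text{ and }Z\text{ are separated locally convex spaces;}\\
K\subset Y\text{ and }C\subseteq Z\text{ are convex cones, and }\operatorname{qi}K\neq\emptyset;\\
F:X\to\mathcal P(Y)\text{ and }G:X\to\mathcal P(Z)\text{ are set-valued functions.}
\end{cases}\tag{3.1}$$

In [7] the cones are also pointed and $X$ carries a topology, but we need neither assumption. We write $\operatorname{dom}F:=\{x\in X:F(x)\ne\emptyset\}$, and $\mathcal L(Z,Y)$ denotes the space of continuous linear operators from $Z$ to $Y$.

**Definition 3.1** (A. Grad [7]). *For nonempty sets $A,B\subseteq Y$, write $A\trianglelefteq B$ if $B\subseteq A+\operatorname{qi}K$. A member $A$ of a family $\mathcal S$ of nonempty subsets of $Y$ belongs to*

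(a) $\text{l-Min}_{\rm qi}\,\mathcal S$ *if $B\trianglelefteq A$ implies $A\trianglelefteq B$ for every $B\in\mathcal S$;*

(b) $\text{l-Max}_{\rm qi}\,\mathcal S$ *if $A\trianglelefteq B$ implies $B\trianglelefteq A$ for every $B\in\mathcal S$.*

A point $x\in\operatorname{dom}F$ is **feasible** for $(P)$ if $G(x)\cap(-C)\ne\emptyset$, that is, if $0\in G(x)+C$. Each $T\in\mathcal L(Z,Y)$ determines the family of Lagrangian values

$$\mathcal S_T:=\{F(x)-Tz:\ x\in\operatorname{dom}F,\ z\in G(x)+C\}.$$

The dual problem is

$$(D)\qquad \text{l-Max}_{\rm qi}\,\mathcal V,\qquad\text{where}\quad \mathcal V:=\bigcup_{T\in\mathcal L(Z,Y)}\text{l-Min}_{\rm qi}\,\mathcal S_T .$$

**Definition 3.2** (A. Grad [7, Definition 5.6]). *An operator $T\in\mathcal L(Z,Y)$ is a* **qi-efficient solution** *to $(D)$ if some member of $\text{l-Min}_{\rm qi}\,\mathcal S_T$ belongs to $\text{l-Max}_{\rm qi}\,\mathcal V$.*

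**Remark 3.3.** Problem $(D)$ is the problem $(LCD^{sv}_{\rm qi})$ of [7] with the conjugate written out. That conjugate, evaluated at $(0,T)$, consists of the maximal members of $\{-A:A\in\mathcal S_T\}$ for the relation $A\trianglelefteq^uB:\Leftrightarrow A\subseteq B-\operatorname{qi}K$. Since $-A\trianglelefteq^u-B$ means exactly $B\trianglelefteq A$, the negative of the conjugate is $\text{l-Min}_{\rm qi}\,\mathcal S_T$.

## 4. Strong duality by means of a half-space

Put $(F,G)(x):=F(x)\times G(x)$, and consider the sets

$$M:=(F,G)(X)+K\times C,\qquad M_Z:=G(\operatorname{dom}F)+C.$$

The second is the projection of the first onto $Z$. The function $(F,G)$ is **$K\times C$-convex** if

$$t(F,G)(x_1)+(1-t)(F,G)(x_2)\subseteq (F,G)(tx_1+(1-t)x_2)+K\times C$$

for all $x_1,x_2\in X$ and $t\in(0,1)$. In that case $M$ is convex.

**Theorem 4.1.** *Under (3.1), let $M$ be convex, let $\overline x$ be feasible for $(P)$, and let $\overline y\in F(\overline x)$. Assume that*

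$$(\overline y,0)\notin\operatorname{qri}M \tag{4.1}$$

*and*

$$0\in\operatorname{qri}M_Z. \tag{4.2}$$

*Then $(D)$ has a* qi-*efficient solution $\overline T\in\mathcal L(Z,Y)$. More precisely,*

$$F(\overline x)\in\text{l-Min}_{\rm qi}\,\mathcal S_{\overline T}\ \cap\ \text{l-Max}_{\rm qi}\,\mathcal V .$$

*Proof.* Let $E:=M-(\overline y,0)$. As $\overline x$ is feasible, $K\times\{0\}\subseteq E$. By (4.1), the closed convex cone $Q:=\operatorname{cl}\operatorname{cone}E$ is not a subspace, so there is $q\in Q$ with $-q\notin Q$. Theorem 2.1 gives a half-space $H=\{\varphi\ge0\}$ of $Y\times Z$ that contains $E$ but not $-q$. We claim that

$$(-k,0)\notin H\quad\text{for all }k\in\operatorname{qi}K. \tag{4.3}$$

Suppose that $(-k,0)\in H$ for some $k\in\operatorname{qi}K$. Being a closed convex cone, $H$ then contains $(K-k)\times\{0\}$, hence its closed conic hull $Y\times\{0\}$. It therefore contains $(Y\times\{0\})+E=Y\times M_Z$, hence its closed conic hull $Y\times\operatorname{cl}\operatorname{cone}M_Z$. This last set contains $Q$ and is a subspace by (4.2). So $-q\in H$, a contradiction.

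Fix $e\in\operatorname{qi}K$. By (4.3) we have $\varphi(e,0)>0$, so

$$\overline Tz:=-\frac{\varphi(0,z)}{\varphi(e,0)}\,e$$

defines an operator $\overline T\in\mathcal L(Z,Y)$ with $\varphi(\overline Tz,z)=0$ for all $z\in Z$. Whenever $x\in X$, $y\in F(x)$ and $z\in G(x)+C$, the point $(y-\overline y,z)$ lies in $E$, and thus

$$(y-\overline Tz-\overline y,\,0)=(y-\overline y,\,z)-(\overline Tz,\,z)\in H .$$

By (4.3), $\overline y\notin y-\overline Tz+\operatorname{qi}K$. Since $\overline y\in F(\overline x)$, no $B\in\mathcal S_{\overline T}$ satisfies $B\trianglelefteq F(\overline x)$.

Now $F(\overline x)=F(\overline x)-T0$ belongs to $\mathcal S_T$ for every $T$. Taking $T=\overline T$, we obtain $F(\overline x)\in\text{l-Min}_{\rm qi}\,\mathcal S_{\overline T}\subseteq\mathcal V$. Moreover, each $B\in\mathcal V$ is minimal in a family that contains $F(\overline x)$, so $F(\overline x)\trianglelefteq B$ implies $B\trianglelefteq F(\overline x)$. Hence $F(\overline x)\in\text{l-Max}_{\rm qi}\,\mathcal V$. $\square$

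**Remark 4.2.** Theorem 5.7 of [7] assumes that $(F,G)$ is $K\times C$-convex, that (4.1) holds for some feasible $\overline x$ and some $\overline y\in F(\overline x)$, and that

$$0\in\operatorname{qi}(G(X)+C). \tag{4.4}$$

When $G(X)$ is read as $G(\operatorname{dom}F)$, condition (4.4) implies (4.2), so Theorem 4.1 contains that result. This reading changes nothing if $\operatorname{dom}G\subseteq\operatorname{dom}F$, and it is the one that the proof in [7] requires. There, the separation inequality (5.12) with $y^*=0$ is said to give $\langle z^*,z\rangle\ge0$ on $G(X)+C$, but it gives this only on $M_Z$. Example 5.1 shows that no other proof can close the gap.

**Remark 4.3.** The proof in [7] obtains a pair $(y^*,z^*)$ from a separation theorem for the quasi-relative interior (Theorem 2.4 there). It verifies in turn that $y^*$ is nonnegative on $K$, that $z^*$ is nonnegative on $C$, that $y^*\neq0$, and that $y^*$ is positive on $\operatorname{qi}K$. The last two steps rely on a normal cone characterization of the quasi interior and on a positivity lemma (Theorem 2.2 and Proposition 2.3). Dual efficiency then comes from Theorem 5.5, which rests on weak duality (Theorem 5.3) and on the Fenchel–Young type Theorem 4.2.

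In the proof above, claim (4.3) replaces all four verifications, and it follows from the definitions of qi and qri by taking a closed conic hull twice. The chain of duality theorems reduces to the fact that $F(\overline x)$ lies in every $\mathcal S_T$. The short argument in [12] also works with the two components of the functional. It needs interior points in both cones, so it does not cover the present setting.

**Remark 4.4.** Several ingredients are borrowed. Separation in $Y\times Z$ followed by an operator of rank at most one is the classical scheme of [4], [7], [9] and [12]. Our choice of $\varphi$ is the known description of the points of a convex set outside its quasi-relative interior as proper support points; see J. M. Borwein and R. Goebel [1, Lemma 2.7] and C. Zălinescu [13, formula (8)]. The link between such support properties and duality is the theme of [14]. For $Y=\mathbb R$, the idea of excluding the downward vertical direction from a conical approximation of the image set appears in Assumption S of P. Daniele, S. Giuffrè, G. Idone and A. Maugeri [5], and in [6].

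What this note offers is the shorter argument. We have not compared it in detail with the proofs in [6], [8] and [14], and we claim no priority for the weaker condition (4.2) or for the correction in Remark 4.2.

**Remark 4.5.** Two further properties can be read off from the proof. First, $\overline T(C)\subseteq-K$, because $\{0\}\times C\subseteq E\subseteq H$. Second, $F(x)\in\mathcal S_{\overline T}$ for every feasible $x$. Hence $F(\overline x)\in\text{l-Min}_{\rm qi}\{F(x):x\text{ feasible}\}$, which means that $\overline x$ is a qi-efficient solution to $(P)$.

## 5. A counterexample and an application in $\ell^2$

We first show that (4.4), taken literally, does not suffice.

**Example 5.1.** Consider the data

$$\begin{cases}
X=Y=Z:=\mathbb R,\quad K=C:=\mathbb R_+;\\
F(x):=\{-\sqrt x\}\text{ for }x\ge0,\quad F(x):=\emptyset\text{ for }x<0;\\
G(x):=\{x\}\text{ for all }x\in\mathbb R.
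\end{cases}$$

The function $(F,G)$ is $K\times C$-convex, $\overline x=0$ is feasible, and $\overline y=0\in F(\overline x)$. The set $M$ contains $(0,1)$ and lies in $\mathbb R\times\mathbb R_+$, so (4.1) holds. Since $G(X)+C=\mathbb R$, so does (4.4). Thus all the printed hypotheses of [7, Theorem 5.7] are satisfied.

Here $\{a\}\trianglelefteq\{b\}$ means $a<b$. Every operator has the form $Tz=-\lambda z$ with $\lambda\in\mathbb R$, and

$$\mathcal S_T=\big\{\{\lambda z-\sqrt x\}:0\le x\le z\big\}.$$

For $\lambda\le0$ these values are unbounded below, so $\text{l-Min}_{\rm qi}\,\mathcal S_T=\emptyset$. For $\lambda>0$ the least value is $-1/(4\lambda)$, attained at $x=z=1/(4\lambda^2)$. Consequently $\mathcal V=\{\{v\}:v<0\}$ has no maximal member, and $(D)$ has no qi-efficient solution. In agreement with Theorem 4.1, condition (4.2) fails, since $M_Z=\mathbb R_+$.

We end with a problem to which Theorem 4.1 applies although (4.4) fails under either reading.

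**Example 5.2.** Let $Rx:=(0,x_1,x_2,\dots)$ be the right shift on the sequence space $\ell^2$, and take

$$\begin{cases}
X=Y=Z:=\ell^2,\quad K:=\ell^2_+,\quad C:=\{0\};\\
F(x):=x+K\quad\text{and}\quad G(x):=\{Rx\}\quad\text{for all }x\in\ell^2.
\end{cases}$$

The sequence $e:=(1/n)_{n\ge1}$ belongs to $\operatorname{qi}K$, because $\operatorname{cone}(K-e)$ contains every finitely supported sequence. The set $M_Z=G(X)+C=\{z\in\ell^2:z_1=0\}$ is a proper closed subspace. Hence (4.2) holds and (4.4) does not.

The set $M=\{(y,Rx):y-x\in K\}$ is a closed convex cone that contains $(e,0)$ but not $(-e,0)$. Therefore (4.1) holds at the feasible point $\overline x=0$ with $\overline y=0$. In the proof of Theorem 4.1 we may take $q=(e,0)$ and $\varphi(y,z)=y_1-z_2$, which gives the qi-efficient dual solution $\overline Tz=z_2\,e$.

## References

[1] J. M. Borwein and R. Goebel, *Notions of relative interior in Banach spaces*, J. Math. Sci. (N.Y.) **115** (2003), 2542–2553.

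[2] J. M. Borwein and A. S. Lewis, *Partially finite convex programming, Part I: Quasi relative interiors and duality theory*, Math. Programming **57** (1992), 15–48.

[3] R. I. Boţ, E. R. Csetnek and A. Moldovan, *Revisiting some duality theorems via the quasirelative interior in convex optimization*, J. Optim. Theory Appl. **139** (2008), 67–84.

[4] H. W. Corley, *Existence and Lagrangian duality for maximizations of set-valued functions*, J. Optim. Theory Appl. **54** (1987), 489–501.

[5] P. Daniele, S. Giuffrè, G. Idone and A. Maugeri, *Infinite dimensional duality and applications*, Math. Ann. **339** (2007), 221–239.

[6] F. Flores-Bazán and G. Mastroeni, *Strong duality in cone constrained nonconvex optimization*, SIAM J. Optim. **23** (2013), 153–169.

[7] A. Grad, *Quasi interior-type optimality conditions in set-valued duality*, J. Nonlinear Convex Anal. **14** (2013), 301–317.

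[8] C. Gutiérrez, *Optimality conditions for weak solutions of vector optimization problems through quasi interiors and improvement sets*, J. Nonlinear Convex Anal. **20** (2019).

[9] E. Hernández and L. Rodríguez-Marín, *Lagrangian duality in set-valued optimization*, J. Optim. Theory Appl. **134** (2007), 119–134.

[10] D. Kuroiwa, *The natural criteria in set-valued optimization*, RIMS Kokyuroku **1031** (1998), 85–90.

[11] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, New York, 1991.

[12] C. Schrage, *Remarks on Lagrange multiplier rules in set valued optimization*, arXiv:1612.00255 (2016).

[13] C. Zălinescu, *On three open problems related to quasi relative interior*, J. Convex Anal. **22** (2015), 641–645; arXiv:1406.2533.

[14] C. Zălinescu, *On the use of the quasi-relative interior in optimization*, Optimization **64** (2015), 1795–1823.
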